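\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{exmp}[Def]{Example}
\newtheorem{rmk}{Remark}
\theoremstyle{plain}
\newtheorem{coro}[Def]{Corollary}
\newtheorem{teo}[Def]{Theorem}
\newtheorem{lemma}[Def]{Lemma}

\begin{document}

\title{Toeplitz approximation in Cauchy-like matrix algebras:\\ a characterization for orthogonal transforms}
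\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation of Toeplitz matrix sequences by algebras diagonalized by orthogonal Cauchy-like matrices with real nodes. Fasino, Furch\`i, Loi and Serra-Capizzano proved that, for displacement rank one, the approximation fails for real continuous symbols whose level sets have normalized measure below $1/16$. For every fixed displacement rank $r$, we determine all the integrable symbols that can be approximated. They are the functions $g(dt)$, where $d$ is a positive integer and $g$ is an even step function with at most $2r$ jumps. Hence the approximation fails for every nonconstant continuous symbol, while for general symbols the sharp threshold at rank one is $1/2$. Apart from evenness, the condition remains necessary for complex unitary transforms, and at rank one it is also sufficient. Finally, for products of a fixed number $p$ of unitary transforms and for nonconstant $C^1$ symbols, the best normalized squared Frobenius error has exact order $r^{-2p}$ in the limit of large size.
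\end{abstract}

\section{Introduction}

A matrix $K$ of size $n$ is Cauchy-like with displacement rank at most $r$ if
\begin{equation}\label{eq:cauchy}
 \rank(D_xK-KD_y)\le r,
\end{equation}
where $D_x=\diag(x)$, $D_y=\diag(y)$, and the $2n$ nodes $x_j,y_k$ are distinct. For $r\ge1$, we denote by $\UU_{n,r}$ the set of unitary matrices satisfying \eqref{eq:cauchy} for some complex nodes, and by $\OO_{n,r}$ the set of real orthogonal matrices satisfying it for some real nodes. No ordering of the nodes is assumed. The set $\OO_{n,1}$ was described by Fasino \cite{fasino}; its elements are the eigenvector matrices met in the rank-one modification of a symmetric eigenproblem \cite{BNS}.

Each unitary matrix $U$ defines the commutative algebra
\[
 \A(U)=\{U\Lambda U^*\colon \Lambda\text{ complex diagonal}\}.
\]
Let $\PP_U$ be the projection onto $\A(U)$ that is orthogonal for the Frobenius inner product. Applied to a Toeplitz matrix, it produces the optimal preconditioners of \cite{chan}. For the Fourier and trigonometric transforms, the quality of these preconditioners is explained by the Korovkin theory of \cite{koro}.

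More precisely, let $m$ be the normalized Lebesgue measure on $\T=\R/2\pi\Z$. For $f\in L^1=L^1(\T,m)$ put $a_k(f)=\int f(t)\e^{-ikt}\dd m$ and $T_n(f)=(a_{j-k}(f))_{j,k=1}^n$. The approximation error is measured by
\[
 \EE(f,U)=\frac1n\bigl\|T_n(f)-\PP_U(T_n(f))\bigr\|_\fro^2 .
\]
Write $m_f(B)=m(f^{-1}(B))$ for the distribution of $f$. Fasino, Furch\`i, Loi and Serra-Capizzano \cite[Theorem 3.7]{FFLS} proved that, if $K_n\in\OO_{n,1}$ and $f$ is real and continuous, then for every $\delta>0$
\begin{equation}\label{eq:old}
 \liminf_{n\to\infty}\EE(f,K_n)\ge\delta^2\Bigl(\frac14-\sqrt{Q_f(\delta)}\Bigr)_+^2,
 \qquad Q_f(\delta)=\sup_{a\in\R}m_f([a-\delta,a+\delta]).
\end{equation}
They deduced that the lower limit is positive if every atom of $m_f$ is smaller than $1/16$. They also asked what happens for higher displacement rank, for complex transforms, and for products. We know of no later improvement of their result.

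Our main result, Theorem \ref{teo:main}, replaces this sufficient condition for failure by a necessary and sufficient one, for every fixed $r$. A symbol $f\in L^1$ can be approximated with transforms in $\OO_{n,r}$ exactly when $f(t)=g(dt)$, where $d\ge1$ is an integer and $g$ is an even step function with at most $2r$ jumps. Thus the hypothesis on the atoms is superfluous for nonconstant continuous symbols. On the other hand, some nonconstant discontinuous symbols are approximable, already for $r=1$.

For $\UU_{n,r}$ the same condition, without evenness, is necessary, and it is sufficient when $g$ has at most $r+1$ jumps. This is a characterization for $r=1$, but it leaves a gap for $r\ge2$. For products of a fixed number of matrices in $\UU_{n,r}$ we prove an inequality of the type \eqref{eq:old}, whose dependence on $r$ has the best possible order on $C^1$ symbols.

The proof of \eqref{eq:old} rests on the Cauchy determinant and on the interlacing of the nodes, which are features of rank one. Our characterization comes instead from a commutator of finite rank between a diagonal matrix and a Laurent matrix. A related problem on the real line was solved by Froese, Herbst and Schraven \cite{FHS}, who classified the positive finite-rank commutators of a multiplication operator and a convolution operator. Our starting identity \eqref{eq:kernel} is the periodic analogue of the kernel formula used there. We have no positivity, and we proceed through a functional equation of Levi-Civita type, see \cite{aczel}.

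The paper has the following plan. Section \ref{sec:cauchy} collects the properties of the transforms and of their algebras. Section \ref{sec:main} contains the characterization and the estimate for products, and Section \ref{sec:end} records what remains open.

\section{Cauchy-like matrices}\label{sec:cauchy}

This section provides the algebraic tools for both directions of the characterization.

\subsection{Unitary matrices of bounded displacement rank}

Write $\DD_{x,y}(X)=((x_j-y_k)X_{jk})_{j,k}$. We use this notation for infinite matrices too. Their rank is the dimension of the span of the columns, that is, the supremum of the orders of the nonzero minors. An upper bound on the rank is therefore preserved by entrywise limits.

A M\"obius map $\mu$ that is finite at all the nodes satisfies $\mu(a)-\mu(b)=(a-b)w(a)w(b)$ there, with $w$ nowhere zero. Consequently,
\begin{equation}\label{eq:mobius}
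 \rank\DD_{\mu(x),\mu(y)}(X)=\rank\DD_{x,y}(X).
\end{equation}
The sets $\UU_{n,r}$ and $\OO_{n,r}$ are invariant under row permutations. Their closures also contain the following direct sums.

\begin{lemma}\label{lem:sum}
Let $K\in\UU_{N,r}$ have real nodes, and let $n=dN+s$ with $d\ge1$, $s\ge0$. Then $(I_d\otimes K)\oplus I_s$ lies in the closure of $\UU_{n,r}$. If $K$ is real, it lies in the closure of $\OO_{n,r}$.
\end{lemma}
\begin{proof}
The matrix $KD_yK^*-D_x$ is Hermitian, nonzero, and of rank at most $r$. Write it as $VSV^*$, where $S$ is real, diagonal, nonsingular and of order at most $r$, and $V$ is real if $K$ is. Form $W$ by stacking $d$ copies of $V$ and $s$ copies of the row $(1,0,\ldots,0)$. Form $z$ by stacking $d$ copies of $x$ and $s$ zeros. Then $H=D_z+WSW^*$ has $d$ diagonal blocks equal to $KD_yK^*$, followed by $s$ diagonal blocks equal to the scalar $S_{11}\neq0$. Let $\Delta$ be the diagonal matrix equal to $bI$ on the $b$-th block.

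A column $u$ of $(I_d\otimes K)\oplus I_s$ is supported in one block, say the $b$-th, and is an eigenvector of that diagonal block of $H$, with some eigenvalue $\lambda$. The vector $(H-\lambda I)u$ vanishes on block $b$, so it equals $-(\Delta-bI)w$ for some $w$. Hence, as $\tau\to+\infty$,
\[
 \bigl(H+\tau\Delta-(\lambda+\tau b)I\bigr)(u+w/\tau)=(H-\lambda I)w/\tau\longrightarrow0 .
\]
The $n$ numbers $\lambda+\tau b$ and the $n$ diagonal entries of $D_z+\tau\Delta$ have mutual distances bounded away from zero for large $\tau$. By the spectral theorem, $H+\tau\Delta=K_\tau\Lambda_\tau K_\tau^*$, where the eigenvalues are $\lambda+\tau b+o(1)$ and the unitary matrix $K_\tau$ can be chosen to converge to $(I_d\otimes K)\oplus I_s$. It can be chosen real if $K$ is real. Finally,
\[
 (D_z+\tau\Delta)K_\tau-K_\tau\Lambda_\tau=-WSW^*K_\tau
\]
has rank at most $r$, and the nodes are real and distinct for large $\tau$.
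\end{proof}

\subsection{The associated matrix algebras}

The first property is contained in \cite[Corollary 13]{fasino} when $K\in\OO_{n,1}$.

\begin{lemma}\label{lem:rank}
If $K\in\UU_{n,r}$ has nodes $x,y$, then $\rank\DD_{x,x}(A)\le2r$ for every $A\in\A(K)$.
\end{lemma}
\begin{proof}
The matrix $W=D_x-KD_yK^*$ has rank at most $r$. Since $A$ commutes with $KD_yK^*$, we have $\DD_{x,x}(A)=WA-AW$.
\end{proof}

We next show that these algebras can contain nontrivial circulants. For $k\in\Z/N\Z$ let $e_k=N^{-1/2}(\e^{-2\pi ijk/N})_{j=1}^N$, and let $F_N=[e_0\ \cdots\ e_{N-1}]$. The matrix $Z_N=\diag(\e^{-2\pi ij/N})_{j=1}^N$ satisfies $Z_Ne_k=e_{k+1}$. We cut this cycle into shorter ones by a correction of low rank, in the spirit of unitary divide and conquer methods \cite{GR}.

\begin{lemma}\label{lem:cut}
Let $\Gamma_0,\ldots,\Gamma_r$ be a partition of $\Z/N\Z$, and put $\Pi_l=\sum_{k\in\Gamma_l}e_ke_k^*$.
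\begin{enumerate}[\normalfont(i)]
\item If each $\Gamma_l$ is a nonempty run of consecutive residues, there is $K\in\UU_{N,r}$ with real nodes such that $\Pi_0,\ldots,\Pi_r\in\A(K)$.
\item Let $0\le\kappa_1<\cdots<\kappa_r<N/2-1$ be integers, $\kappa_0=-1$ and $\kappa_{r+1}=N/2$. If $\Gamma_l=\{k\bmod N\colon\kappa_l<|k|\le\kappa_{l+1}\}$, there is $K\in\OO_{N,r}$ such that $\Pi_0,\ldots,\Pi_r\in\A(K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\zeta_1,\ldots,\zeta_r$ of modulus one such that no nontrivial product of their integer powers equals $1$. Put $\zeta_0=\zeta_{r+1}=1$ and $\gamma_l=\zeta_{l+1}\bar\zeta_l$. In both cases we construct a unitary matrix $B$ with $\rank(B-Z_N)\le r$, which permutes the vectors $e_k$, $k\in\Gamma_l$, cyclically up to unimodular factors whose product is $\gamma_l$.

In case (i), let $B$ send the last vector of $\Gamma_l$ to $\gamma_l$ times the first one, and let $Be_k=e_{k+1}$ otherwise. Then $Z_N^{-1}B$ fixes every $e_k$ except the last vectors of the $r+1$ runs. It permutes these cyclically, with factors whose product is $\gamma_0\cdots\gamma_r=1$. It therefore has a nonzero fixed vector in their span, and $\rank(B-Z_N)\le r$.

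In case (ii), put
\[
 Be_{\kappa_l}=\zeta_le_{-\kappa_l},\qquad Be_{-\kappa_l-1}=\bar\zeta_le_{\kappa_l+1},\qquad l=1,\ldots,r,
\]
and $Be_k=e_{k+1}$ otherwise. The cycles are the sets $\Gamma_l$, with the required factors. Since $e_k^*=e_{-k}^T$,
\[
 B=Z_N+\sum_{l=1}^r\bar\zeta_l\,v_lv_l^T,\qquad v_l=\zeta_le_{-\kappa_l}-e_{\kappa_l+1}.
\]
Thus $\rank(B-Z_N)\le r$, and in addition $B^T=B$.

In either case the eigenvalues of $B$ are the roots of $\lambda^{|\Gamma_l|}=\gamma_l$, $l=0,\ldots,r$. By the choice of the $\zeta_l$, a positive power of $\gamma_l$ is neither $1$ nor a positive power of $\gamma_{l'}$ with $l'\ne l$. So the eigenvalues are simple and differ from those of $Z_N$. Write $B=KD_yK^*$ with $K$ unitary. Each $\Pi_l$ commutes with $B$, and hence belongs to $\A(K)$. The matrix $Z_NK-KD_y=(Z_N-B)K$ has rank at most $r$, and by \eqref{eq:mobius} we can move the nodes from the unit circle to the real line. In case (ii) we have $\bar B=B^{-1}$, so $Bu=\lambda u$ implies $B\bar u=\lambda\bar u$, and $K$ can be chosen real.
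\end{proof}

\begin{rmk}\label{rmk:factor}
Suppose in case (i) that $N=(r+1)M$ and $\Gamma_l=\{lM,\ldots,lM+M-1\}$. Each diagonal block of $F_N^*BF_N$ is similar, through a unitary diagonal matrix, to a multiple of the cyclic shift $F_M^*Z_MF_M$. We can therefore take
\[
 K=F_N\Theta(I_{r+1}\otimes F_M^*),\qquad\Theta\text{ unitary and diagonal}.
\]
A related factorization of the Fourier matrix underlies the algorithm of Edelman, McCorquodale and Toledo \cite{EMT}.
\end{rmk}

\section{The approximation theorems}\label{sec:main}

We first show that approximability is inherited by the functions of a symbol. We then prove the characterization, and finally we turn to products and to explicit estimates.

\subsection{Approximable symbols in a Toeplitz setting}

In this subsection $n$ ranges over any infinite set of positive integers.

\begin{Def}
A sequence $\{X_n\}$ of matrices of size $n$ is \emph{clustered at zero} if, for every $\varepsilon>0$, only $o(n)$ singular values of $X_n$ exceed $\varepsilon$. A symbol $f\in L^1$ is \emph{approximable} by a sequence $\{U_n\}$ of unitary matrices if $\{T_n(f)-A_n\}$ is clustered at zero for some $A_n\in\A(U_n)$.
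\end{Def}

We recall some standard facts, see \cite{GLT}. The quantity
\[
 \theta(X)=\min_{0\le k\le n}\bigl(k/n+\sigma_{k+1}(X)\bigr),\qquad\sigma_{n+1}=0,
\]
is subadditive, and $\{X_n\}$ is clustered at zero if and only if $\theta(X_n)\to0$. Multiplication by matrices of bounded spectral norm preserves this property. We have $\|T_n(f)\|\le\|f\|_\infty$ and $\|T_n(f)\|_\fro^2\le n\|f\|_2^2$. The trace norm of $T_n(f)$ is at most $n\|f\|_1$, so that $\theta(T_n(f))\le2\|f\|_1^{1/2}$. Moreover,
\begin{equation}\label{eq:product}
 \{T_n(f)T_n(g)-T_n(fg)\}\text{ is clustered at zero for }f\in L^1,\ g\in L^\infty .
\end{equation}
Indeed, the difference has bounded rank when $f$ is a trigonometric polynomial, and the general case follows by density.

The next lemma is a form of the Korovkin principle of \cite{koro}, with an arbitrary symbol as the test function.

\begin{lemma}\label{lem:calculus}
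Fix a sequence $\{U_n\}$ of unitary matrices.
\begin{enumerate}[\normalfont(i)]
\item If $f\in L^2$ and $\EE(f,U_n)\to0$, then $f$ is approximable. The converse holds for $f\in L^\infty$.
\item If $f\in L^1$ is approximable, $\phi\colon\C\to\C$ is Borel and $\phi\circ f\in L^1$, then $\phi\circ f$ is approximable.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first assertion is Markov's inequality for the singular values. Let $f$ be bounded, with approximants $A_n$. Only $o(n)$ singular values of the normal matrix $A_n$ exceed $\|f\|_\infty+1$. Replacing the corresponding eigenvalues by zero, we obtain uniformly bounded approximants in $\A(U_n)$. A uniformly bounded sequence clustered at zero has squared Frobenius norm $o(n)$, so $\EE(f,U_n)\to0$.

(ii) Let $\mathcal S$ be the set of approximable symbols. It is a linear space that contains the constants and is closed under conjugation. It is closed in $L^1$, because $f\in\mathcal S$ means that $\inf_{A\in\A(U_n)}\theta(T_n(f)-A)\to0$. By \eqref{eq:product} and the existence of bounded approximants, $\mathcal S\cap L^\infty$ is an algebra.

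If $f\in\mathcal S$ is real, we can take Hermitian approximants $A_n$. For $g=(f+i)^{-1}$,
\[
 T_n(g)-(A_n+iI)^{-1}=(A_n+iI)^{-1}\bigl[(A_n-T_n(f))T_n(g)+T_n(f+i)T_n(g)-I\bigr],
\]
and \eqref{eq:product} gives $g\in\mathcal S$. For complex $f\in\mathcal S$, the algebra $\mathcal S\cap L^\infty$ thus contains $(\re f+i)^{-1}$ and $(\im f+i)^{-1}$. By the Stone--Weierstrass theorem on $(\R\cup\{\infty\})^2$, it contains $\phi\circ f$ for all continuous $\phi$ with compact support. Such functions are dense in $L^1(m_f)$, and the claim follows.
\end{proof}

\subsection{A characterization of the approximable symbols}

We need two technical lemmas. The first concerns the Levi-Civita equation on a product of measurable sets, which may have empty interior. Its proof adapts the classical argument based on a one-parameter group of matrices. We write $|X|$ for the Lebesgue measure of $X\subset\R$. An exponential polynomial is a linear combination of functions $u^k\e^{\lambda u}$ with $\lambda\in\C$.

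\begin{lemma}\label{lem:LC}
Let $X,Y\subset\R$ be bounded and measurable, and let $\xi\colon\R\to\C$ be Borel. Suppose that
\[
 \xi(t-s)=\alpha(t)^T\beta(s)\qquad\text{for a.e. }(t,s)\in X\times Y,
\]
where $\alpha\in L^2(X;\C^q)$ and $\beta\in L^2(Y;\C^q)$. If $|X\cap(Y+u)|>0$, then $\xi$ agrees a.e.\ with an exponential polynomial in a neighbourhood of $u$.
\end{lemma}
\begin{proof}
Take $q$ minimal. If $q=0$, go to the last paragraph with $X'=X$, $Y'=Y$ and $\psi=0$. Otherwise the components of $\alpha$ are linearly independent, and so are those of $\beta$. By continuity of the Gram matrices, they remain independent when sets of sufficiently small measure are removed from $X$ and $Y$.

Extend $\alpha,\beta$ by zero, and put $X_\eta=X\cap(X-\eta)$, $Y_\eta=Y\cap(Y-\eta)$. Then $|X\setminus X_\eta|$ and $|Y\setminus Y_\eta|$ tend to zero with $\eta$. For each $\eta$,
\begin{equation}\label{eq:shift}
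 \beta(s+\eta)^T\alpha(t+\eta)=\beta(s)^T\alpha(t)\qquad\text{a.e. on }X_\eta\times Y_\eta .
\end{equation}
Multiply on the left by $\overline{\beta(s+\eta)}$ and integrate over $Y_\eta$. This gives $G(\eta)\alpha(t+\eta)=H(\eta)\alpha(t)$ a.e.\ on $X_\eta$, where
\[
 G(\eta)=\int_Y\overline{\beta(s+\eta)}\beta(s+\eta)^T\dd s,\qquad
 H(\eta)=\int_Y\overline{\beta(s+\eta)}\beta(s)^T\dd s .
\]
Both matrices are continuous in $\eta$, and $G(0)=H(0)$ is invertible. So $M=G^{-1}H$ is continuous near zero, $M(0)=I$, and $\alpha(t+\eta)=M(\eta)\alpha(t)$ a.e.\ on $X_\eta$.

Computing $\alpha(t+\eta+\eta')$ in two ways on $X_\eta\cap X_{\eta+\eta'}$ and using independence, we obtain $M(\eta+\eta')=M(\eta')M(\eta)$ for small $\eta,\eta'$. Integration in $\eta'$ over a short interval shows that $M$ is differentiable. Hence $M(\eta)=\e^{\eta\Omega}$ near zero, with $\Omega=M'(0)$. The same argument gives $\beta(s+\eta)=\widetilde M(\eta)\beta(s)$ a.e.\ on $Y_\eta$. By \eqref{eq:shift} and independence, $\widetilde M(\eta)=\e^{-\eta\Omega^T}$.

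Suppose these formulas hold for $|\eta|<\eta_0$. Choose an interval $J$ of length less than $\eta_0$ with $|X\cap(Y+u)\cap J|>0$, and put $X'=X\cap J$, $Y'=Y\cap(J-u)$. By Fubini's theorem, $\e^{-t\Omega}\alpha(t)$ is a.e.\ equal to a constant $\alpha_0$ on $X'$, and $\e^{s\Omega^T}\beta(s)$ is a.e.\ equal to a constant $\beta_0$ on $Y'$. Set $\psi(v)=\alpha_0^T\e^{v\Omega^T}\beta_0$.

The function $\psi$ is an exponential polynomial, and $\xi(t-s)=\psi(t-s)$ a.e.\ on $X'\times Y'$. Therefore
\[
 \int_\R|\xi(v)-\psi(v)|\;|X'\cap(Y'+v)|\dd v=0 .
\]
The weight $|X'\cap(Y'+v)|$ is continuous and is positive at $v=u$, which proves the lemma.
\end{proof}

For $g\in L^\infty$, let $L(g)=(a_{j-k}(g))_{j,k\in\Z}$ be the Laurent matrix of $g$. A \emph{period} of $g$ is a point $u\in\T$ with $g(\cdot+u)=g$ a.e. The periods form a closed subgroup of $\T$, which is finite unless $g$ is constant. The periods of a set $E$ are those of its indicator $\chi_E$.

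\begin{lemma}\label{lem:rational}
Let $E_1,\ldots,E_q\subset\T$ be measurable sets with no common nonzero period. Let $x\in\C^\Z$ be such that $\DD_{x,x}(L(\chi_{E_b}))$ has finite rank for $b=1,\ldots,q$. Then there is a rational function $\rho$ with $x_j=\rho(j)$ for all but finitely many $j$.
\end{lemma}
\begin{proof}
For Hermitian $P$ we have $\DD_{\bar x,\bar x}(P)=-\DD_{x,x}(P)^*$. Hence $\re x$ and $\im x$ satisfy the hypothesis, and it suffices to treat real $x$. By \eqref{eq:mobius} we may then replace $x_j$ by $1/(x_j+i)$. So it suffices to prove the lemma for bounded complex $x$.

Let $E$ be one of the sets, and $a_l=a_l(\chi_E)$. The matrix $W=\DD_{x,x}(L(\chi_E))$ defines a bounded operator of finite rank on $\ell^2(\Z)$. It is therefore Hilbert--Schmidt:
\[
 \sum_{l\in\Z}|a_l|^2\sum_{j\in\Z}|x_j-x_{j-l}|^2<\infty .
\]
The integers $l$ with $(x_j-x_{j-l})_j\in\ell^2$ form a subgroup of $\Z$, which contains the Fourier support of every $\chi_{E_b}$. If it were contained in $d\Z$ for some $d\ge2$, then $2\pi/d$ would be a common period. So the subgroup is $\Z$.

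Define a measurable function $\xi$ on $\T$ by the case $l=1$ of the identity
\begin{equation}\label{eq:xi}
 (1-\e^{ilu})\xi(u)=\sum_{j\in\Z}(x_j-x_{j-l})\e^{iju}\qquad\text{in }L^2 .
\end{equation}
By telescoping, \eqref{eq:xi} holds for every $l\in\Z$. Summing the entries of $W$ along the diagonals $j-k=l$, we find
\begin{align}
 \sum_{j,k}W_{jk}\e^{i(jt-ks)}
 &=\sum_la_l\e^{ils}\bigl(1-\e^{il(t-s)}\bigr)\xi(t-s)\notag\\
 &=\xi(t-s)\bigl(\chi_E(s)-\chi_E(t)\bigr)\label{eq:kernel}
\end{align}
a.e.\ on $\T^2$. Here the partial sums over $l$ converge in $L^2(\T^2)$ to the first member, and in measure to the last. Since $W$ has finite rank, the first member has the form $\alpha(t)^T\beta(s)$ with $\alpha,\beta$ square integrable. In particular, $\xi(t-s)=\alpha(t)^T\beta(s)$ a.e.\ on $E^c\times E$.

Given $u\in(0,2\pi)$, choose $E$ among the $E_b$ so that $u$ is not a period of $E$. Then $m(E^c\cap(E+u))>0$. Lemma \ref{lem:LC}, applied to the preimages of $E^c$ and $E$ in $[-2\pi,2\pi]$, shows that $\xi$ is a.e.\ an exponential polynomial near $u$. By analyticity and connectedness, $\xi$ agrees a.e.\ with a single exponential polynomial on $(0,2\pi)$.

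In particular, $\xi$ is bounded, and \eqref{eq:xi} with $l=1$ shows that $x_j-a_j(\xi)$ does not depend on $j$. Finally, integration by parts shows that $\int_0^{2\pi}u^k\e^{(\lambda-ij)u}\dd u$ is a rational function of the integer $j$, as long as $ij\ne\lambda$.
\end{proof}

The idea of the characterization is now the following. If a symbol is approximable, so are the indicators of the sets it determines. Looking at longer and longer windows of indices, we obtain an infinite sequence of nodes, which is rational by Lemma \ref{lem:rational}. Far from the origin, a nonconstant rational sequence is almost equispaced. For equispaced nodes the displacement operator differentiates the symbol, so its rank bounds the number of jumps.

We call $g$ a \emph{step function with at most $J$ jumps} if, after at most $J$ points are removed from $\T$, it is a.e.\ constant on each remaining component. Complex values are allowed.

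\begin{teo}\label{teo:main}
Let $r\ge1$ be fixed and let $f\in L^1$. The following statements are equivalent.
\begin{enumerate}[\normalfont(a)]
\item The symbol $f$ is approximable by some sequence $K_n\in\OO_{n,r}$, with $n$ in an infinite set.
\item $f(t)=g(dt)$ a.e., where $d\ge1$ is an integer and $g$ is an even step function with at most $2r$ jumps.
\item $f\in L^\infty$, and there are $K_n\in\OO_{n,r}$, defined for all large $n$, with $\EE(f,K_n)\to0$.
\end{enumerate}
If $\OO_{n,r}$ is replaced by $\UU_{n,r}$, then {\normalfont(a)} implies {\normalfont(b)} without the word ``even'', and {\normalfont(c)} holds whenever $f(t)=g(dt)$ for a step function $g$ with at most $r+1$ jumps.
\end{teo}
\begin{proof}
By Lemma \ref{lem:calculus}, (c) implies (a). We first prove the necessity statements. Let $f$ be nonconstant and approximable by $K_n\in\UU_{n,r}$, and put $R=2r$. By Lemma \ref{lem:calculus} we may compose $f$ with the bounded injective map $z\mapsto z/(1+|z|)$, so we assume that $f$ is bounded.

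\emph{Step 1: reduction of the period.} The periods of $f$ are the multiples of $2\pi/d$ for some $d\ge1$. Thus $f(t)=g(dt)$, where $g$ has no nonzero period. Consider the preimages under $g$ of a countable family of discs that separates the points of $\C$. A common period of all these sets is a period of $g$. One of them, $E_1$, satisfies $0<m(E_1)<1$, and so has finitely many periods. We can therefore select $E_1,\ldots,E_q$ with no common nonzero period. Put $\mathcal G=\{g,\chi_{E_1},\ldots,\chi_{E_q}\}$. By Lemma \ref{lem:calculus},
\begin{equation}\label{eq:joint}
 \sum_{h\in\mathcal G}\EE\bigl(h(d\,\cdot),K_n\bigr)\longrightarrow0 .
\end{equation}

\emph{Step 2: windows.} Fix $\nu\ge R$. The set $\{1,\ldots,n\}$ contains at least $\lfloor n/(d(2\nu+1))\rfloor$ disjoint progressions $\{j_0+dj\colon|j|\le\nu\}$. On each of them, the principal submatrix of $T_n(h(d\,\cdot))$ is $(a_{j-k}(h))_{|j|,|k|\le\nu}$. By \eqref{eq:joint}, for large $n$ there is a progression on which the principal submatrices $A^\nu(h)$ of $\PP_{K_n}(T_n(h(d\,\cdot)))$ satisfy
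\[
 |A^\nu(h)_{jk}-a_{j-k}(h)|\le1/\nu,\qquad |j|,|k|\le\nu,\quad h\in\mathcal G .
\]
Let $x^\nu_j$, $|j|\le\nu$, be the corresponding row nodes of $K_n$. They are distinct, and Lemma \ref{lem:rank} gives $\rank\DD_{x^\nu,x^\nu}(A^\nu(h))\le R$. If the $K_n$ are real, then $A^\nu(g)$ is symmetric, and letting $\nu\to\infty$ shows that $g$ is even.

\emph{Step 3: a nondegenerate limit of the nodes.} Among the $2R+1$ nodes $x_j^\nu$ with $|j|\le R$, choose $R+1$ that form a set of least diameter. By an affine change of the nodes, we arrange that this set contains $0$ and has diameter $1$. Pass to a subsequence along which the chosen indices are fixed and every $x_j^\nu$ converges to a point $x_j$ of the Riemann sphere.

At least $R+1$ of the limits are finite. By minimality of the diameter, no finite value occurs more than $R$ times among $x_{-R},\ldots,x_R$. Hence
\begin{equation}\label{eq:nondeg}
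 \#\{j\in\Z\colon x_j\ne c\}\ge R+1\qquad\text{for every }c\in\C\cup\{\infty\}.
\end{equation}
Apply the map $z\mapsto1/(z-z_0)$, where $z_0$ differs from all the $x_j^\nu$ and $x_j$. This preserves \eqref{eq:nondeg} and the ranks, and it makes all the limits finite. Letting $\nu\to\infty$, we obtain $x\in\C^\Z$ such that
\begin{equation}\label{eq:limit}
 \rank\DD_{x,x}(L(h))\le R,\qquad h\in\mathcal G .
\end{equation}

By Lemma \ref{lem:rational}, $x_j=\rho(j)$ for large $|j|$, with $\rho$ rational. We claim that $\rho$ is not constant. If $\rho\equiv c$, the set $\Sigma=\{k\colon x_k\ne c\}$ is finite and has more than $R$ elements. By \eqref{eq:limit}, the columns of $\DD_{x,x}(L(\chi_{E_1}))$ indexed by $\Sigma$ satisfy a nontrivial linear relation, with coefficients $b_k$. In the rows $j\notin\Sigma$ it reads
\[
 \sum_{k\in\Sigma}a_{j-k}(\chi_{E_1})(c-x_k)b_k=0 .
\]
So $w(t)=\sum_{k\in\Sigma}(c-x_k)b_k\e^{ikt}$ is nonzero, and $\chi_{E_1}w$ is a trigonometric polynomial. The latter vanishes on $E_1^c$, and hence identically. Then $w$ vanishes a.e.\ on $E_1$, which is impossible.

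\emph{Step 4: counting the jumps.} Since $\rho'$ is a nonzero rational function, $\rho'(s+\tau)/\rho'(s)\to1$ as $s\to+\infty$, uniformly for bounded $\tau$. Hence
\[
 \frac{x_{s+j}-x_{s+k}}{\rho'(s)}\longrightarrow j-k\qquad\text{for all }j,k\in\Z .
\]
The matrix $L(g)$ is unchanged by a common shift of its indices. So \eqref{eq:limit} implies that $((j-k)a_{j-k}(g))_{j,k\in\Z}$ has rank at most $R$. Its columns $0,\ldots,R$ are dependent: for some $b\ne0$,
\[
 \sum_{k=0}^Rb_k\,(j-k)a_{j-k}(g)=0\qquad\text{for every }j\in\Z .
\]
This says that $\bigl(\sum_{k=0}^Rb_k\e^{ikt}\bigr)g'=0$ in the sense of distributions. The first factor has at most $R$ zeros on $\T$, and $g'$ vanishes off these points. Thus $g$ is a step function with at most $2r$ jumps, and necessity is proved.

\emph{Step 5: sufficiency.} Let $g$ be as in (b). An even step function cannot jump at $0$ or at $\pi$. So there are $0=\tau_0<\tau_1<\cdots<\tau_{r+1}=\pi$ such that $g$ equals a constant $c_l$ on $\tau_l<|t|<\tau_{l+1}$. For large $N$, apply Lemma \ref{lem:cut}(ii) with $\kappa_l=\lfloor N\tau_l/2\pi\rfloor$, $1\le l\le r$. In the unitary statement, divide $\T$ into $r+1$ arcs on which $g$ takes constant values $c_l$. Then apply Lemma \ref{lem:cut}(i), with $k\in\Gamma_l$ when $2\pi k/N$ lies in the $l$-th arc.

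In both cases we obtain a matrix $K$ of the required class, with real nodes, whose algebra contains the circulant $C_N=\sum_lc_l\Pi_l$. Moreover,
\begin{equation}\label{eq:circ}
 \|T_N(g)-C_N\|_\fro^2=o(N).
\end{equation}
Indeed, the entry on the $k$-th diagonal of $C_N$ is a Riemann sum for $a_k(g)$, up to $O(1)$ terms, and it converges to $a_k(g)$ for fixed $k$. Also, both $\|C_N\|_\fro^2/N$ and $\|T_N(g)\|_\fro^2/N$ tend to $\|g\|_2^2$. Therefore the upper limit of $\|T_N(g)-C_N\|_\fro^2/N$ is at most $4\sum_{|k|>k_0}|a_k(g)|^2$, for every $k_0$.

Now write $n=dN+s$ with $0\le s<d$. Grouping the first $dN$ indices by their residue modulo $d$ turns the leading block of $T_n(f)$ into $I_d\otimes T_N(g)$. The last $s$ rows and columns contribute at most $2s\|g\|_2^2$ to the squared Frobenius norm. Hence a row permutation $U_n$ of $(I_d\otimes K)\oplus I_s$ satisfies $\EE(f,U_n)\to0$. The function $U\mapsto\EE(f,U)$ is continuous, so Lemma \ref{lem:sum} provides $K_n$ in the required class with $\EE(f,K_n)\le\EE(f,U_n)+1/n$.
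\end{proof}

\begin{exmp}[The Heaviside symbol]
For $r=1$, the approximable symbols are exactly
\[
 f(t)=c_0+c_1\chi_J(dt),\qquad c_0,c_1\in\C,\quad d\ge1,
\]
where $J$ is any arc in the unitary case, and an arc symmetric about $0$ in the orthogonal case. The symbol $\chi_{(0,\pi)}$ gives a negative outcome in the experiments of \cite{FFLS}. Lack of evenness is the only obstruction to approximating it. Indeed, it is approximable with complex transforms of rank one, and its translate $\chi_{(-\pi/2,\pi/2)}$ is approximable with real ones.
\end{exmp}

The qualitative conclusion of \cite[Theorem 3.7]{FFLS} now takes a sharp form.

\begin{coro}\label{cor:sharp}
Let $r\ge1$ be fixed and let $f\in L^2$. Then $\liminf_n\EE(f,K_n)>0$ in each of the following cases:
\begin{enumerate}[\normalfont(i)]
\item $K_n\in\UU_{n,r}$, and $f$ is continuous and nonconstant;
\item $K_n\in\OO_{n,r}$, and $\sup_{q\in\C}m_f(\{q\})<1/(r+1)$.
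\end{enumerate}
The constant $1/(r+1)$ cannot be increased.
\end{coro}
\begin{proof}
If the lower limit is zero, then $f$ is approximable along a subsequence. By Theorem \ref{teo:main} it takes finitely many values a.e., and at most $r+1$ in the orthogonal case. This contradicts (i) and (ii). Conversely, the even function equal to $l$ on $l\pi/(r+1)<|t|<(l+1)\pi/(r+1)$, $l=0,\ldots,r$, satisfies (c), and all its atoms equal $1/(r+1)$.
\end{proof}

\subsection{A quantitative obstruction for products of transforms}

The proof of \eqref{eq:old} uses the fact that, on average, the columns of a matrix in $\OO_{n,1}$ have one large entry \cite[Lemma 3.6]{FFLS}. For products we need to know that almost all the mass lies in a few entries. The proof below uses two dyadic grids shifted by one third, a familiar device in harmonic analysis, see \cite{mei}.

\begin{lemma}\label{lem:sparse}
Let $K\in\UU_{n,r}$ and $\ell>0$. There is a matrix $S$ with at most $\ell$ nonzero entries in each column such that $\|S\|\le3$ and $\|K-S\|_\fro^2\le640\,rn/\ell$.
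\end{lemma}
\begin{proof}
If $\ell<4$, take $S=0$. Otherwise, rotate the nodes so that their real parts are distinct, and take the Hermitian part of $D_x-KD_yK^*$. This shows that $K$ has displacement rank at most $2r$ with respect to distinct real nodes. We call these $x_j,y_k$ again, and we place them in $[1/3,1)$ by an affine map.

Let $J$ be an interval with centre $c$ and length $2h$. We say that the entry $(j,k)$ is \emph{charged to} $J$ if at least one of $x_j,y_k$ lies in $J$ and $|x_j-y_k|\ge2h/3$. The map $\mu(a)=h/(a-c-ih)$ sends $\R$ into a circle of diameter $1$. So $\DD_{\mu(x),\mu(y)}(K)$ has spectral norm at most $1$. By \eqref{eq:mobius} its rank is at most $2r$, and hence so is its squared Frobenius norm. If $a\in J$ and $|a-b|\ge2h/3$, then
\[
 |\mu(a)-\mu(b)|\ge\frac{h|a-b|}{\sqrt2h\,(|a-b|+\sqrt2h)}\ge\frac1{3+\sqrt2}>\frac1{\sqrt{20}} .
\]
It follows that
\begin{equation}\label{eq:charge}
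 \sum_{(j,k)\text{ charged to }J}|K_{jk}|^2\le40r .
\end{equation}

Consider two grids, formed by the dyadic subintervals of $[0,1)$ and of $[1/3,4/3)$. For each grid we divide the $2n$ nodes into groups as follows. As long as more than $\ell/4$ nodes are unassigned, mark a shortest interval of the grid that contains more than $\ell/4$ unassigned nodes, and make these nodes a group. The nodes left at the end form one more group. By minimality, each group has at most $\ell/2$ elements. At most $8n/\ell$ intervals are marked in each grid. If two nodes lie in different groups, some marked interval contains exactly one of them.

Let $S$ retain the entries $K_{jk}$ for which $x_j$ and $y_k$ share a group in at least one grid, and let it be zero elsewhere. Each column retains at most $\ell$ entries. Retaining the entries associated with one partition of the nodes does not increase the spectral norm. Inclusion--exclusion, applied to the two partitions and their common refinement, gives $\|S\|\le3$.

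If $(j,k)$ is discarded, each grid has a marked interval containing exactly one of $x_j,y_k$. Let $J$ be the shorter of these two intervals, of length $2^{-q}$. The closed segment between $x_j$ and $y_k$ meets both $2^{-q}\Z$ and $1/3+2^{-q}\Z$, and these sets are at distance $2^{-q}/3$. So $(j,k)$ is charged to $J$. Summing \eqref{eq:charge} over at most $16n/\ell$ marked intervals completes the proof.
\end{proof}

We combine this lemma with the variance identity of \cite{FFLS}. To obtain the correct order in $r$, we localize the concentration function to a measurable set $G\subseteq\T$:
\[
 Q_{f,G}(\delta)=\sup_{\lambda\in\C}m\bigl(\{t\in G\colon|f(t)-\lambda|\le\delta\}\bigr).
\]

\begin{teo}\label{teo:product}
Fix $p,r\ge1$, and let each $U_n$ be a product of $p$ matrices in $\UU_{n,r}$, each with its own nodes. Put $c_p=160\cdot9^p$. For every $f\in L^2$, every measurable $G\subseteq\T$ and every $\delta>0$,
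\begin{equation}\label{eq:new}
 \liminf_{n\to\infty}\EE(f,U_n)\ge\delta^2\Bigl(m(G)-4\bigl((c_pr)^p\,Q_{f,G}(\delta)\bigr)^{1/(p+1)}\Bigr)_+ .
\end{equation}
In particular, the lower limit is positive whenever $m_f$ is not purely atomic.
\end{teo}
\begin{proof}
We may assume $m(G)>0$, so that $Q=Q_{f,G}(\delta)>0$. Replace the factors of $U_n$, one at a time, by their approximations $S_1,\ldots,S_p$ from Lemma \ref{lem:sparse}. This gives
\[
 \|U_n-S_1\cdots S_p\|_\fro\le(1+3+\cdots+3^{p-1})\sqrt{640\,rn/\ell}\le\sqrt{c_prn/\ell}.
\]
Each column of $S_1\cdots S_p$ has at most $\ell^p$ nonzero entries. Split the $k$-th column of $U_n$ as $u_k=v_k+w_k$, where $v_k$ is the restriction of $u_k$ to these positions. Then $\|v_k\|_1^2\le\ell^p$ and $\sum_k\|w_k\|_2^2\le c_prn/\ell$.

Put $\varphi_k(t)=\sum_j(u_k)_j\e^{ijt}$, $\lambda_k=u_k^*T_n(f)u_k=\int f|\varphi_k|^2\dd m$, and $G_k=\{t\in G\colon|f(t)-\lambda_k|\le\delta\}$. Since $m(G_k)\le Q$, the triangle inequality and Parseval's identity give
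\[
 \Bigl(\frac1n\sum_k\int_{G_k}|\varphi_k|^2\dd m\Bigr)^{1/2}\le\sqrt{\ell^pQ}+\sqrt{c_pr/\ell}.
\]
We choose $\ell^{p+1}=c_pr/Q$. Using $\sum_k|\varphi_k|^2\equiv n$, we obtain
\begin{align*}
 \frac1n\sum_k\int|f-\lambda_k|^2|\varphi_k|^2\dd m
 &\ge\frac{\delta^2}n\sum_k\int_{G\setminus G_k}|\varphi_k|^2\dd m\\
 &\ge\delta^2\Bigl(m(G)-4\bigl((c_pr)^pQ\bigr)^{1/(p+1)}\Bigr).
\end{align*}
As in \cite{FFLS}, the left-hand side equals
\[
 \|f\|_2^2-\frac1n\sum_k|\lambda_k|^2=\EE(f,U_n)+\|f\|_2^2-\frac1n\|T_n(f)\|_\fro^2=\EE(f,U_n)+o(1),
\]
and \eqref{eq:new} follows.

For the last assertion take $G=\{t\colon m_f(\{f(t)\})=0\}$, which has positive measure. The distribution of $f|_G$ is a finite measure without atoms. Its mass on discs of radius $\delta$ therefore tends to zero with $\delta$, uniformly in the centre. So the right-hand side of \eqref{eq:new} is positive for small $\delta$.
\end{proof}

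\begin{rmk}
We have not optimized $c_p$. For $p=r=1$ and $G=\T$, the factor multiplying $\delta^2$ in \eqref{eq:new} tends to $1$ as $Q_f(\delta)\to0$, against $1/16$ in \eqref{eq:old}. Unless $Q_f(\delta)$ is very small, however, \eqref{eq:old} gives the better numerical value in its own setting.
\end{rmk}

On smooth symbols, the dependence of \eqref{eq:new} on $r$ cannot be improved.

\begin{coro}\label{cor:rate}
Let $f\in C^1(\T)$ be nonconstant and let $p\ge1$. There are $c,C>0$, depending only on $f$ and $p$, such that for every $r\ge1$
\[
 c\,r^{-2p}\le\liminf_{n\to\infty}\inf_U\EE(f,U)\le\limsup_{n\to\infty}\inf_U\EE(f,U)\le C\,r^{-2p},
\]
where $U$ ranges over the products of $p$ matrices in $\UU_{n,r}$. If $p=1$ and $f$ is even, the same holds with $U\in\OO_{n,r}$.
\end{coro}
\begin{proof}
Choose an arc $G$ on which the derivative of $\re f$, or that of $\im f$, is bounded away from zero. Then $Q_{f,G}(\delta)\le C_1\delta$ for some $C_1$. The lower bound follows from \eqref{eq:new} with $\delta=\varepsilon r^{-p}$, where $\varepsilon>0$ is small and independent of $r$.

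For the upper bound, divide $[0,2\pi)$ into $(r+1)^p$ equal arcs. Let $g$ be constant on each of them, with $\|f-g\|_2=O(r^{-p})$. Write $n=N+s$, where $N=(r+1)^pM$ and $0\le s<(r+1)^p$. For $q=0,\ldots,p-1$, let $K^{(q)}$ be the matrix of Remark \ref{rmk:factor} of size $(r+1)^{p-q}M$. The intermediate Fourier factors cancel in the product
\[
 V=K^{(0)}\bigl(I_{r+1}\otimes K^{(1)}\bigr)\cdots\bigl(I_{(r+1)^{p-1}}\otimes K^{(p-1)}\bigr)
 =F_N\Theta'\bigl(I_{(r+1)^p}\otimes F_M^*\bigr),
\]
where $\Theta'$ is unitary and diagonal. Hence $\A(V)$ contains the circulant $\sum_kg(2\pi k/N)e_ke_k^*$. As in \eqref{eq:circ}, we get $\EE(g,V\oplus I_s)\to0$. By Lemma \ref{lem:sum}, $V\oplus I_s$ is a limit of products of $p$ matrices in $\UU_{n,r}$. It remains to use
\[
 \EE(f,U)^{1/2}\le\EE(g,U)^{1/2}+\|f-g\|_2 .
\]
In the orthogonal case, apply this inequality and Theorem \ref{teo:main} to an even step function $g$ with at most $2r$ jumps and $\|f-g\|_2=O(1/r)$.
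\end{proof}

Finally, the obstruction disappears as soon as the rank is allowed to grow.

\begin{coro}
Let $r_n\to\infty$, however slowly. There is one sequence $K_n\in\UU_{n,r_n}$ by which every $f\in L^1$ is approximable, and one sequence $K_n\in\OO_{n,r_n}$ by which every even $f\in L^1$ is approximable.
\end{coro}
\begin{proof}
The classes increase with $r$. So Corollary \ref{cor:rate} with $p=1$ provides sequences with $\EE(\e^{it},K_n)\to0$ and $\EE(\cos t,K_n)\to0$, respectively. Lemma \ref{lem:calculus} gives the conclusion.
\end{proof}

\section{Conclusion}\label{sec:end}

For orthogonal Cauchy-like transforms with real nodes and displacement rank at most $r$, the approximable Toeplitz symbols are exactly the integer dilations of even step functions with at most $2r$ jumps. Concerning the questions raised in \cite{FFLS}, neither complex entries, nor a larger fixed rank, nor a fixed number of unitary factors of bounded displacement rank makes the test function $\cos t$ approximable. On the other hand, unitary transforms whose rank tends to infinity can approximate all integrable symbols at once. The following problems are not settled here.
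\begin{itemize}
\item For complex transforms and $r\ge2$, which step functions with more than $r+1$ and at most $2r$ jumps are approximable?
\item Which symbols with a purely atomic distribution are approximable by products of $p\ge2$ transforms?
\item What is the exact asymptotic value of $\inf_{K\in\OO_{n,r}}\EE(\cos t,K)$, even for $r=1$?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{aczel} J. Acz\'el, \emph{Lectures on Functional Equations and Their Applications}, Academic Press, New York, 1966.
\bibitem{BNS} J. R. Bunch, C. P. Nielsen, D. C. Sorensen, Rank-one modification of the symmetric eigenproblem, Numer. Math. 31, 31--48, 1978.
\bibitem{chan} T. F. Chan, An optimal circulant preconditioner for Toeplitz systems, SIAM J. Sci. Statist. Comput. 9, 766--771, 1988.
\bibitem{EMT} A. Edelman, P. McCorquodale, S. Toledo, The future fast Fourier transform?, SIAM J. Sci. Comput. 20, 1094--1114, 1999.
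\bibitem{fasino} D. Fasino, Orthogonal Cauchy-like matrices, Numer. Algorithms 92, 619--637, 2023.
\bibitem{FFLS} D. Fasino, D. Furch\`i, V. Loi, S. Serra-Capizzano, Matrix algebras with orthogonal Cauchy-like transforms and Toeplitz approximation: a negative result, arXiv:2610.16723, 2026.
\bibitem{FHS} R. Froese, I. Herbst, S. Schraven, The Howland--Kato commutator problem III, arXiv:2612.42438, 2026.
\bibitem{GLT} C. Garoni, S. Serra-Capizzano, \emph{Generalized Locally Toeplitz Sequences: Theory and Applications}, Vol. I, Springer, Cham, 2017.
\bibitem{GR} W. B. Gragg, L. Reichel, A divide and conquer method for unitary and orthogonal eigenproblems, Numer. Math. 57, 695--718, 1990.
\bibitem{mei} T. Mei, BMO is the intersection of two translates of dyadic BMO, C. R. Math. Acad. Sci. Paris 336, 1003--1006, 2003.
\bibitem{koro} S. Serra-Capizzano, A Korovkin-type theory for finite Toeplitz operators via matrix algebras, Numer. Math. 82, 117--142, 1999.
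\end{thebibliography}

\end{document}
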